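\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bK}{\mathbf K}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal Oracle Inequalities for Sparsified-Learning with\\ Heavy-Tailed Locally Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized least squares over an additive kernel dictionary is a flexible way to learn from high-dimensional locally stationary time series (LSTS). In this paper, we determine the accuracy of the Lasso and weighted total variation estimators of Wang, Alaya, Bouzebda and Liu, with $T$ observations, $d$ covariates and bandwidth $h$. We first find, up to a constant factor, the smallest penalty level at which the slow-rate oracle inequality holds under $\beta$-mixing. For sub-Weibull noise it is $\sqrt{h\log(dT)/T}$, smaller than the known level by a factor $h^{3/2}$. For polynomial tails we find it for every index $p>1$, $p\ne2$, whereas $p>3$ was required before. For total variation, $\log d$ is replaced by $\log\log d$. We then prove an oracle inequality valid at every penalty level. It yields fast rates of order $T^{-2/3}$ and $T^{-3/4}$, with explicit dependence on $h$ and on the number of covariates, without any restricted eigenvalue condition. The resulting three-regime rate is minimax over Lipschitz kernels up to logarithmic factors. The upper bounds use no stationarity and the lower bounds use stationary processes, so local stationarity has no cost in this problem.
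\end{abstract}

\section{Introduction}

Many time series are at once high-dimensional, non-stationary and prone to extreme values. For such data, \citet{WABL} proposed to fit the regression function by penalized least squares over $Td$ kernel functions of bandwidth $h$, centered at the observations. Their main theorems are oracle inequalities for the Lasso and for a weighted total variation (TV) penalty.

These theorems leave room for improvement in three respects. First, for $h\asymp T^{-\xi}$ and sub-Weibull noise, the penalty level is $T^{\xi}\sqrt{\log(dT)/T}$, and the authors interpret the factor $T^\xi$ as the price of local stationarity. Second, for regularly varying noise, the tail index must exceed $3$, the sample size must be polynomial in $d$, and the rate is slow: no better than $T^{-1/29}$ in their Pareto example. Third, the fast rates depend on a restricted eigenvalue which, for this dictionary, is always small (Remark~\ref{rem:RE}). We address these three points, and we complement the new bounds with lower bounds.

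\paragraph{Related works.}
The nonparametric model for LSTS is due to \citet{Vogt}, who obtained uniform rates for kernel averages in fixed dimension under density assumptions. For linear models, the Lasso with dependent heavy-tailed data was analyzed by \citet{WuWu} and \citet{Wong}, and Fuk--Nagaev inequalities for high-dimensional mixing sums appear in \citet{Babii} and \citet{Barendse}. Time-varying linear models are treated by \citet{ChenHe} and, recently, by \citet{Bodelet}. The latter work concerns a different estimator and allows unbounded regressors; its penalty level grows polynomially with the dimension and its bounds use a compatibility condition. For independent samples, see \citet{XiaoZhou} on $\ell_1$ penalties in data-dependent kernel spaces and \citet{RWY} on sparse additive models.

Correlated dictionaries are known to permit smaller penalties and faster rates \citep{vdGL}. Our fast rates build on the projection argument of \citet{DHL}, developed for a fixed design and Gaussian noise. We project on a design-dependent version of the hyperbolic cross of \citet{Smolyak}; see \citet{OvdG} for a related use of product structure in image denoising. Blocking and truncation are classical tools \citep{Yu,Rio}, as is the use of rare long excursions to show that mixing bounds are sharp \citep{Rio}.

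\paragraph{Contributions.}
Theorems~\ref{thm:slow} and~\ref{thm:converse} give the exact order of the penalty level for the slow-rate inequality, including all logarithms and the dependence on the confidence level, for both penalties and both tail classes. Theorem~\ref{thm:fast} extends the inequality below this level, for every tail index $p>2$. It requires no condition on the design beyond mixing, and the noise may depend on the covariates. Corollary~\ref{cor:rates} and Theorem~\ref{thm:minimax} identify the minimax remainder over $\ell_1$ balls up to logarithmic factors.

\paragraph{Layout of the paper.}
Section~\ref{sec:background} describes the model and Section~\ref{sec:procedure} the estimators. Section~\ref{sec:concentration} states two-sided concentration bounds, and Section~\ref{sec:oracle} the oracle inequalities. Section~\ref{sec:conclusion} discusses their scope. Proofs and the quoted lemmas are in the appendices.

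\paragraph{Notation.}
We write $\norm{\cdot}_q$ for the $\ell_q$ norm, $\norm{\cdot}_F$ for the Frobenius norm and $|I|$ for the cardinality of $I$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the kernels and on the parameters $A,\varphi,\eta_1,\eta_2,p,\xi_0$ introduced below. We write $a\asymp b$ if $c\le a/b\le C$.

\section{Background on heavy-tailed LSTS}\label{sec:background}

We observe $(X_t,Y_t)\in[0,1]^d\times\R$, $t=1,\dots,T$, with $T\ge4$ and
\begin{equation}\label{eq:model}
Y_t=m^\star(t/T,X_t)+\eps_t,\qquad \E[\eps_t\mid X_t]=0 .
\end{equation}
The law of $Z_t=(X_t,\eps_t)$ may depend on $t$ and $T$. The centering in \eqref{eq:model} says only that $m^\star$ is the conditional mean. In particular, $\eps_t$ may influence later covariates.

\subsection{Local stationarity and mixing}

An array is locally stationary if, around each rescaled time $u$, it is within $O_\P(|t/T-u|+1/T)$ of a strictly stationary process \citep{Vogt}. Our upper bounds do not use this property, so they apply in particular to LSTS. Our lower bounds use strictly stationary processes, which are LSTS.

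\begin{definition}[Mixing coefficients]
$\beta(k)$ is the supremum over $t$ of the total variation distance between the joint law of $((Z_i)_{i\le t},(Z_i)_{i\ge t+k})$ and the product of its two marginals.
\end{definition}

\subsection{Heavy-tailed distributions}

\begin{definition}[Tail classes]
Let $\sigma>0$. The noise is sub-Weibull with index $\eta_2>0$, respectively has polynomial tails with index $p>1$, if for all $t$ and all $v>0$
\begin{align}
\P[|\eps_t|>\sigma v]&\le\exp(1-v^{\eta_2}),\tag{W}\label{W}\\
\P[|\eps_t|>\sigma v]&\le v^{-p}.\tag{P}\label{Pol}
\end{align}
\end{definition}

Class \eqref{Pol} contains the regularly varying laws with bounded slowly varying part considered by \citet{WABL}, and in particular Pareto tails. Condition \eqref{W} implies \eqref{Pol} for every $p$, after multiplying $\sigma$ by a constant.

\section{Sparse penalized estimation procedure}\label{sec:procedure}

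Let $1/T\le h\le1$, and let $n=Th$ be the local sample size. For $\theta\in\R^{Td}$, put
\[
m_\theta(u,x)=\sum_{r=1}^T\sum_{j=1}^d\theta_{r,j}\,K_1\Big(\frac{u-r/T}{h}\Big)K_2\Big(\frac{x^j-X_r^j}{h}\Big).
\]
The fitted values are $\bK\theta$, where the column $\bK_{r,j}\in\R^T$ has entries $K_1((t-r)/n)K_2((X_t^j-X_r^j)/h)$. For $\lambda>0$, the estimator is $\hat m=m_{\hat\theta}$ with
\begin{equation}\label{eq:estimator}
\hat\theta\in\operatorname*{argmin}_{\theta\in\R^{Td}}\Big\{\frac1T\norm{Y-\bK\theta}_2^2+\Omega_\lambda(\theta)\Big\}.
\end{equation}
The Lasso and weighted TV penalties are, respectively,
\[
\Omega_\lambda(\theta)=\lambda\norm\theta_1,\qquad
\Omega_\lambda(\theta)=\lambda\sum_{r=1}^T\sum_{j=1}^d(d-j+1)|\theta_{r,j}-\theta_{r,j-1}|\quad\text{with }\theta_{r,0}=0 .
\]
We measure accuracy by the prediction loss, the quantity bounded in the proofs of \citet{WABL}:
\[
R(m,m^\star)=\frac1T\sum_{t=1}^T\big(m(t/T,X_t)-m^\star(t/T,X_t)\big)^2 .
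\]

\begin{remark}[The term $j=1$]
The TV penalty displayed by \citet{WABL} starts at $j=2$, but the difference matrix in their proofs includes $j=1$. This term is necessary. For triangular kernels, the matrix with columns $\sum_j\bK_{r,j}$ is the entrywise product of a positive definite matrix and a positive semidefinite matrix with positive diagonal, so it is invertible. Without the term $j=1$, every vector of $\R^T$ could be fitted at zero penalty, and $\hat m$ would interpolate the data.
\end{remark}

\paragraph{A common form.}
In both cases $\bK\theta=\Phi\gamma$ and $\Omega_\lambda(\theta)=\lambda\norm\gamma_1$ for a linear bijection $\theta\mapsto\gamma$. For the Lasso, $\Phi=\bK$ and $\gamma=\theta$. For TV,
\[
\gamma_{r,j}=(d-j+1)(\theta_{r,j}-\theta_{r,j-1}),\qquad \Phi_{r,j}=\frac1{d-j+1}\sum_{q=j}^d\bK_{r,q}.
\]
The effective dimension is $N=d$ for the Lasso and $N=1+\lfloor\log_2d\rfloor$ for TV.

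\paragraph{Covariate sparsity.}
For $1\le s\le d$, let $\Theta_s$ be the set of $\theta$ for which at most $s$ of the vectors $(\theta_{r,j})_{r\le T}$ are nonzero. We write $\hat m_s$ for the Lasso estimator \eqref{eq:estimator} restricted to $\Theta_s$. Thus $\hat m_d$ is the ordinary Lasso.

\subsection{Assumptions}

\begin{assumption}\label{ass:mix}
$\beta(k)\le A\exp(-\varphi k^{\eta_1})$ for all $k\ge1$, where $A\ge1$ and $\varphi,\eta_1>0$.
\end{assumption}

\begin{assumption}\label{ass:kernel}
$K_1$ and $K_2$ are $C_K$-Lipschitz on $\R$ and vanish outside $(-1,1)$. In particular $|K_i|\le C_K$.
\end{assumption}

Both assumptions are implied by those of \citet{WABL}, who need $\eta_1>1$ and thereby exclude ordinary geometric mixing. Under \eqref{W} we put $1/\eta=1/\eta_1+1/\eta_2$ and suppose $\eta<1$, which can always be arranged by decreasing $\eta_1$.

\section{Concentration inequalities for heavy-tailed LSTS}\label{sec:concentration}

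For $0<\delta\le1/2$, put $L=\log(NT/\delta)$ and $B=(\log(T/\delta))^{1/\eta_1}$, and define
\begin{equation}\label{eq:level}
\lambda_\delta=\sigma\times
\begin{cases}
\sqrt{\dfrac{hL}{T}}+\dfrac{L^{1/\eta}}{T}&\text{under \eqref{W}},\\[3mm]
\sqrt{\dfrac{hL}{T}}+h\Big(\dfrac{BL}{n}\Big)^{1-1/p}+\delta^{-1/p}\Big(\dfrac BT\Big)^{1-1/p}&\text{under \eqref{Pol}, }p\ne2 .
\end{cases}
\end{equation}
Under \eqref{W}, the first term dominates when $n\ge L^{2/\eta-1}$. Under \eqref{Pol} with $p>2$, it dominates the second term when $n\ge LB^{2(p-1)/(p-2)}$. The third term does not involve the dimension. It is the effect of a single burst of large errors.

\begin{proposition}[Upper bound]\label{prop:upper}
Let Assumptions~\ref{ass:mix}--\ref{ass:kernel} hold, together with \eqref{W}, or with \eqref{Pol} for some $p\neq2$. There is a constant $C_\star$ such that, for both penalties and all $\delta\le 1/2$,
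\[
\P\Big[\frac2T\norm{\Phi^\top\eps}_\infty>C_\star\lambda_\delta\Big]\le\delta .
\]
\end{proposition}

\begin{proposition}[Lower bound]\label{prop:lower}
Let Assumption~\ref{ass:kernel} hold with $K_1(0)K_2(0)\ne0$. Fix the mixing parameters, one of the tail classes in \eqref{eq:level}, and $\xi_0\in(0,1)$. There are constants $c_\star,T_0>0$ with the following property. Suppose that $T\ge T_0$, $\delta\le1/32$ and
\begin{equation}\label{eq:range}
h\le T^{-\xi_0},\qquad n\ge T^{\xi_0}L,\qquad
n\ge\begin{cases}L^{2/\eta-1}&\text{under \eqref{W}},\\ B&\text{under \eqref{Pol}}.\end{cases}
\end{equation}
Then, for each penalty, there is a strictly stationary process with $\E[\eps_t\mid X_t]=0$, satisfying Assumption~\ref{ass:mix} and the tail condition, such that
\[
\P\Big[\frac2T\norm{\Phi^\top\eps}_\infty>c_\star\lambda_\delta\Big]>\delta .
\]
\end{proposition}

Condition \eqref{eq:range} holds for small $\xi_0$ and large $T$ if, for instance, $h\asymp T^{-\xi}$ with $0<\xi<1$ and $\log(d/\delta)=T^{o(1)}$.

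\section{Oracle inequalities}\label{sec:oracle}

\subsection{Slow rates}

\begin{theorem}[Lasso and weighted TV penalization]\label{thm:slow}
Under the conditions of Proposition~\ref{prop:upper}, with probability at least $1-\delta$, for all $\lambda\ge C_\star\lambda_\delta$,
\begin{equation}\label{eq:slow}
R(\hat m,m^\star)\le\inf_{\theta\in\R^{Td}}\big\{R(m_\theta,m^\star)+2\Omega_\lambda(\theta)\big\}.
\end{equation}
\end{theorem}

\begin{theorem}[Optimality of the penalty level]\label{thm:converse}
Under the conditions of Proposition~\ref{prop:lower}, take the process given there and $m^\star=0$. For every $\lambda\le c_\star\lambda_\delta$, inequality \eqref{eq:slow} fails with probability greater than $\delta$, even if its right-hand side is multiplied by an arbitrary constant.
\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand\arraystretch{1.6}
\begin{tabular}{|l|c|c|}
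\hline
Noise and penalty & \citet{WABL} & Theorems~\ref{thm:slow} and~\ref{thm:converse}\\ \hline
Sub-Weibull, Lasso & $T^{-1/2+\xi}\sqrt{\log(dT)}$ & $T^{-1/2-\xi/2}\sqrt{\log(dT)}$\\ \hline
Sub-Weibull, TV & $T^{-1/2+\xi}\sqrt{\log(dT)}$ & $T^{-1/2-\xi/2}\sqrt{\log(T\log 2d)}$\\ \hline
$p=\eta_1=4$, $\xi<1/2$, Lasso & $T^{\xi-\vartheta}$, if $\xi<\vartheta<1/29$ & $T^{-1/2-\xi/2}\sqrt{\log(dT)}$\\ \hline
$1<p\le3$, $p\ne 2$ & not covered & given by \eqref{eq:level}\\ \hline
\end{tabular}
\caption{Order of $\lambda$ for $h\asymp T^{-\xi}$, $\sigma=1$, fixed confidence and $\log d=T^{o(1)}$.}
\end{table}

\begin{remark}[Comparison]
\citet{WABL} work at $\delta=d^{1-c}$ with $c>1$. Under \eqref{W} and their sample size condition $T\ge c(\log d)^{2/\eta-1}$, we have $\lambda_\delta\le C\sigma\sqrt{L/T}$. We therefore always gain a factor $T^{-\xi}$, and we gain $T^{-3\xi/2}$ once $n\ge L^{2/\eta-1}$. Under \eqref{Pol}, the dimension enters only through $\log N$. A power of $d$ appears only if one asks for $\delta$ to be a negative power of $d$, and Theorem~\ref{thm:converse} shows that it is then unavoidable.
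\end{remark}

\subsection{Fast rates}

We first explain why we do not use restricted eigenvalues.

\begin{remark}[The restricted eigenvalue is always small]\label{rem:RE}
The fast Lasso bound of \citet{WABL} has a remainder at least of order $\lambda^2/\kappa^2$ for every $\theta\ne0$. Here $\kappa\le\norm{\bK\Delta}_2/\sqrt T$ whenever $\Delta$ is the difference of two distinct coordinate vectors. By the pigeonhole principle, two of the $T$ points $(r/T,X_r^1)\in[0,1]^2$ are within $CT^{-1/2}$ of each other. Their columns differ in at most $Cn$ entries, each by at most $CT^{-1/2}/h$. Hence $\kappa^2\le C/n$ for every design. With their choice of $\lambda$ and $h\asymp T^{-\xi}$, that remainder is at least $cT^{\xi}$.
\end{remark}

The next theorem takes advantage of these correlations. Put
\[
H=\log(dT),\qquad \alpha_1=\min\Big\{1,\frac{p-2}2\Big\},\qquad\alpha_2=\min\Big\{1,\frac{2(p-2)}{p+2}\Big\}.
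\]

\begin{theorem}[Oracle inequality at every penalty level]\label{thm:fast}
Let Assumptions~\ref{ass:mix}--\ref{ass:kernel} and \eqref{Pol} hold with $p>2$, and let $\lambda>0$. There are random variables $\zeta_s\ge0$, $1\le s\le d$, not depending on $m^\star$, with
\begin{equation}\label{eq:zeta}
\E\zeta_s\le C\sigma^2H^{7+3/\eta_1}\min\Big\{\Big(\frac{s\sigma^2}{T^2\lambda^2}\Big)^{\alpha_1},\Big(\frac{s\sigma}{hT^{3/2}\lambda}\Big)^{\alpha_2}\Big\}+\frac{C\sigma^2}T,
\end{equation}
such that the Lasso and TV estimators satisfy
\[
R(\hat m,m^\star)\le\inf_{\theta\in\R^{Td}}\big\{R(m_\theta,m^\star)+2\Omega_\lambda(\theta)\big\}+\zeta_d,
\]
and the restricted Lasso satisfies
\[
R(\hat m_s,m^\star)\le\inf_{\theta\in\Theta_s}\big\{3R(m_\theta,m^\star)+4\lambda\norm\theta_1\big\}+8\zeta_s .
\]
\end{theorem}

We have $\alpha_1=1$ for $p\ge4$ and $\alpha_2=1$ for $p\ge6$. Under \eqref{W}, the theorem thus holds with $\alpha_1=\alpha_2=1$. To optimize over $\lambda$, let $\Theta_s(\varrho)=\{\theta\in\Theta_s:\norm\theta_1\le\varrho\}$ and
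\[
\psi_s(\varrho)=\min\bigg\{\sigma\varrho\sqrt{\frac hT},\ \ \frac{(s\sigma^4\varrho^2)^{1/3}}{T^{2/3}},\ \ \frac{(s\sigma^3\varrho/h)^{1/2}}{T^{3/4}},\ \ \sigma^2\bigg\}.
\]

\begin{corollary}[Rates without restricted eigenvalues]\label{cor:rates}
Let Assumptions~\ref{ass:mix}--\ref{ass:kernel} and \eqref{W} hold, and let $\varrho\ge\sigma/\sqrt n$. For a deterministic $\lambda$, specified in the proof,
\[
\E R(\hat m_s,m^\star)\le3\,\E\inf_{\theta\in\Theta_s(\varrho)}R(m_\theta,m^\star)+CH^C\psi_s(\varrho).
\]
For the ordinary Lasso ($s=d$), the factor $3$ can be replaced by $1$. The bound with factor $1$ and $s=d$ also holds for the TV estimator, with $\{\theta:\Omega_1(\theta)\le\varrho\}$ in place of $\Theta_d(\varrho)$.
\end{corollary}

As an illustration, take $\sigma=1$ and $\varrho=s/h^2$, which allows one bounded coefficient per $h\times h$ cell for each of $s$ covariates. Up to logarithms, our remainder is at most $s(Th^2)^{-3/4}$, while the slow-rate remainder of \citet{WABL} is $s(Th^6)^{-1/2}$. For fixed $s$, the former vanishes for all $\xi<1/2$ and the latter only for $\xi<1/6$.

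\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $K_2$ satisfy Assumption~\ref{ass:kernel} with $K_2(0)\ne0$. There are $c,n_0>0$, depending only on $K_2$, with the following property. Let $h\le1/4$, $n\ge n_0$, $1\le s\le d$ and $\varrho\ge\sigma/\sqrt n$. There are an even $2$-Lipschitz kernel $K_1$ vanishing outside $(-1,1)$ and an i.i.d.\ design such that, with i.i.d.\ $\mathcal N(0,\sigma^2)$ noise independent of the design, every estimator $\tilde m$ satisfies
\[
\sup_{m^\star}\Big\{\E R(\tilde m,m^\star)-3\,\E\inf_{\theta\in\Theta_s(\varrho)}R(m_\theta,m^\star)\Big\}\ge c\,\psi_s(\varrho).
\]
If $\psi_s(\varrho)<s\sigma^2/(2Th^2)$, the same holds for every nonzero $K_1$ satisfying Assumption~\ref{ass:kernel}, with $c,n_0$ depending also on $K_1$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have found the exact order of the penalty level in the slow-rate oracle inequality, and obtained fast rates that need no restricted eigenvalue and are minimax up to logarithms.

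Optimality is meant in the worst case under the stated assumptions. The lower bounds use discrete covariates, and the one in the $T^{-3/4}$ regime uses a kernel that depends on $T$. Covariates with bounded densities, or a fixed smooth kernel, may allow better rates. We do not claim sharpness at $p=2$, which is covered only through smaller indices, nor for exponents $\alpha_i<1$. For $s<d$, computing $\hat m_s$ requires a search over subsets of covariates. Data-driven tuning and out-of-sample risk remain to be studied.

\appendix

\section{Proofs of concentration inequalities}

By homogeneity, we take $\sigma=1$ in all proofs. We write $\ell=\log(T/\delta)$.

\subsection{Proof of Proposition~\ref{prop:upper}}

\textbf{Step 1. Reduction.}
Let $g_{r,k}(t,x,x')$, for $r\le T$ and $k\le N'$, be measurable functions bounded by $1$ that vanish when $|t-r|>n$. Assume $N'\le3TN$, so that $e^{-3L}\le\delta/(N'T)$. We shall prove that, with probability at least $1-\delta$,
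\begin{equation}\label{eq:claim}
\max_t|\eps_t|+\max_{r,k}\Big|\sum_tg_{r,k}(t,X_t,X_r)\eps_t\Big|\le CT\lambda_\delta .
\end{equation}
For the Lasso, this is the proposition, with $N'=d$.

For TV, the columns with a given $r$ are the averages of the last $q$ vectors $\bK_{r,j}$, for $1\le q\le d$. If $q'\le q\le(1+1/T)q'$, the two averages differ by at most $2C_K^2/T$ in each entry. Their inner products with $\eps$ then differ by at most $2C_K^2\max_t|\eps_t|$. It therefore suffices to keep the smallest integer in each interval $[(1+1/T)^i,(1+1/T)^{i+1})$. This leaves $N'\le1+2T\log d\le3TN$ values of $q$, and \eqref{eq:claim} applies.

Fix $b=\lceil C_0B\rceil$, with $C_0$ so large that $T^2\beta(b)\le\delta/16$.

\medskip\noindent\textbf{Step 2. Sub-Weibull noise.}
With probability at least $1-\delta/4$, $\max_t|\eps_t|\le C\ell^{1/\eta_2}$. On this event, the terms with $|t-r|<b$ contribute at most $C\ell^{1/\eta}$ to each sum.

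Fix $r$. By Lemma~\ref{lem:coupling}, we may treat $(Z_t)_{t\le r-b}$, $Z_r$ and $(Z_t)_{t\ge r+b}$ as independent, at a cost of $2\beta(b)$ in probability. Given $X_r=x'$, each side is a sum of at most $n$ centered variables $g_{r,k}(t,X_t,x')\eps_t$ satisfying \eqref{W} and Assumption~\ref{ass:mix}. By Lemma~\ref{lem:MPR}, its absolute value exceeds $C(\sqrt{nL}+L^{1/\eta})$ with probability at most $e^{-3L}/8$. We take a union bound over $k$ and the two sides under the product law, return to the true law, and sum over $r$. The total failure probability is at most $\delta/4+\delta/4+2T\beta(b)\le\delta$.

\medskip\noindent\textbf{Step 3. Polynomial tails: large blocks.}
Cut $\{1,\dots,T\}$ into consecutive blocks $I_i$ of length $b$, the last possibly shorter, and let $S_i=\sum_{t\in I_i}|\eps_t|$. Then
\begin{equation}\label{eq:blocktail}
\P[S_i>x]\le\frac2x\sum_{t\in I_i}\E\Big(|\eps_t|-\frac x{2b}\Big)_+\le C_p\Big(\frac bx\Big)^p,\qquad C_p=\frac{2^p}{p-1}.
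\end{equation}
If $b>n$, use blocks of length $\lceil n\rceil$ instead. Each window $\{t:|t-r|\le n\}$ meets at most three of them, and \eqref{eq:blocktail} gives $\max_iS_i\le Cn^{1-1/p}(T/\delta)^{1/p}$ with probability at least $1-\delta$. This proves \eqref{eq:claim} in that case.

Assume now $b\le n$, and let $m=\lceil n/b\rceil$. Collect the blocks into consecutive groups of $2m$, and split each group according to the parity of $i$. This gives at most $2/h$ families of at most $m$ blocks, and each window meets at most four families. Put
\[
\delta'=h\delta/16,\qquad x_k=b\,(2eC_pm/k)^{1/p}\,\delta'^{-1/(kp)} .
\]
If the blocks of a family were independent, the $k$th largest $S_i$ would exceed $x_k$ with probability at most $\binom mk(C_pb^px_k^{-p})^k\le2^{-k}\delta'$. By Lemma~\ref{lem:coupling}, there is thus an event of probability at least $1-\delta/4$ on which, in every family and for every $k$, the $k$th largest $S_i$ is at most $x_k$.

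Let $\tau=x_{\lceil L\rceil}$ and $y=\log(1/\delta')$. Since $y\le3L$, we have
\[
\tau\asymp b(m/L)^{1/p},\qquad mb^p\tau^{-p}\asymp L,\qquad\tau L\asymp n^{1/p}(BL)^{1-1/p},\qquad x_1\asymp B^{1-1/p}(T/\delta)^{1/p}.
\]
Separating the ranges $k=1$, $2\le k\le y$ and $k>y$ gives
\[
\sum_{k\le\lceil L\rceil}k^{-1/p}e^{y/(kp)}\le e^{y/p}+ye^{y/(2p)}+CL^{1-1/p}\le C\big(e^{y/p}+L^{1-1/p}\big).
\]
Hence, on the above event, $\max_t|\eps_t|\le x_1$, and the blocks with $S_i>\tau$ contribute at most $C(x_1+\tau L)$ to every sum in \eqref{eq:claim}. The block containing $r$ and its two neighbors contribute at most $3x_1$.

\medskip\noindent\textbf{Step 4. Polynomial tails: small blocks.}
Fix $r$ and a parity. Consider the blocks of this parity that meet the window of $r$, other than the three just mentioned. At a cost of $T\beta(b)$ in probability, we may treat these blocks and $Z_r$ as independent. Given $X_r=x'$, the at most $2m$ variables
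\[
U_i=\ind{S_i\le\tau}\sum_{t\in I_i}g_{r,k}(t,X_t,x')\eps_t
\]
are independent and bounded by $\tau$. The untruncated sums are centered, so \eqref{eq:blocktail} gives
\[
\sum_i|\E U_i|\le\sum_i\E\big[S_i\ind{S_i>\tau}\big]\le Cmb^p\tau^{1-p}\le C\tau L .
\]
If $p>2$, Lemma~\ref{lem:cov} with $2<q<p$, applied to the untruncated sums, gives $\sum_i\E U_i^2\le Cmb\le Cn$. If $p<2$, \eqref{eq:blocktail} gives $\sum_i\E U_i^2\le Cmb^p\tau^{2-p}\le C\tau^2L$. In both cases, Bernstein's inequality yields $|\sum_iU_i|\le C(\sqrt{nL}+\tau L)$ with probability at least $1-e^{-3L}/8$.

Taking union bounds in the same order as in Step 2, the total failure probability is at most $\delta/4+\delta/4+2T^2\beta(b)\le\delta$. Since $\sqrt{nL}+\tau L+x_1\asymp T\lambda_\delta$, this proves \eqref{eq:claim}.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\textbf{Step 1. Reduction.}
It suffices to treat the Lasso with $N$ covariates. Indeed, for TV, number the $d$ coordinates from the last to the first. Put covariate $0$ in position $1$, put covariate $i$ in all positions in $(2^{i-1},2^i]$ for $1\le i<N$, and set the other coordinates to zero. Let $\bar{\bK}_{r,i}$ be the average of the columns in the first $2^i$ positions, which is a column of $\Phi$. The column of covariate $i$ is $2\bar{\bK}_{r,i}-\bar{\bK}_{r,i-1}$, or $\bar{\bK}_{r,0}$ if $i=0$. So only a factor $3$ is lost.

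We use covariates in $\{0,1\}^N$, so that $K_2((X_t^j-X_r^j)/h)=K_2(0)\ind{X_t^j=X_r^j}$. We may assume $K_1(0),K_2(0)>0$. Fix $c_K\in(0,1]$ such that $K_1\ge K_1(0)/2$ on $[0,c_K]$. It suffices to attain each term of \eqref{eq:level} by some process. Under \eqref{W}, only the first term matters, by \eqref{eq:range}. Throughout, $T$ is large.

\medskip\noindent\textbf{Step 2. The first term.}
Let all $\eps_t$ and $2X_t^j-1$ be independent uniform signs. Choose at least $1/(6h)$ centers $r$ whose windows are disjoint and contained in $\{1,\dots,T\}$. For these centers, $\langle\bK_{r,j},\eps\rangle=\frac12K_2(0)(U_r+U_{r,j})$, where $U_r$ is a linear form in $\eps$ and
\[
U_{r,j}=\sum_{t\ne r}K_1((t-r)/n)\,\eps_t(2X_t^j-1)(2X_r^j-1).
\]
The $U_{r,j}$ are weighted sums of independent signs. They are independent of each other and of $\eps$.

Split $(r,r+c_Kn]$ into $q=\lfloor\xi_0L/6\rfloor$ groups of at least $cn/L$ integers. By the Paley--Zygmund inequality, the sum over one group exceeds $c\sqrt{n/L}$ with probability at least $3/32\ge e^{-3}$. The sum of the remaining terms is nonnegative with probability at least $1/2$. Therefore
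\[
\P[U_{r,j}\ge c\sqrt{nL}]\ge\tfrac12e^{-3q}\ge\tfrac12\big(\delta/(NT)\big)^{\xi_0/2}.
\]
There are at least $NT^{\xi_0}/6$ pairs $(r,j)$, so these probabilities add up to at least $8\sqrt\delta$. One of the events then occurs with probability at least $\frac12\min\{1,8\sqrt\delta\}$. For the first such pair, $U_r\ge0$ with conditional probability at least $1/2$. Thus $\norm{\bK^\top\eps}_\infty\ge c\sqrt{nL}$ with probability greater than $\delta$.

\medskip\noindent\textbf{Step 3. A burst process.}
Let $k=\lceil c_1B\rceil$ for a small constant $c_1$. By \eqref{eq:range}, $k\le c_Kn/2$. Mark each $i\in\mathbb Z$ independently with probability $\pi_0$. Attach to it an independent uniform sign $\varsigma_i$ and an independent uniform vector $V_i\in\{0,1\}^N$. Put $u=k\pi_0$ and $a=u^{-1/p}$. If $(t-k,t]$ contains a mark, let $i$ be the last one and set $Z_t=(V_i,a\varsigma_i)$. Otherwise set $Z_t=(0,0)$.

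This process is strictly stationary and $\E[\eps_t\mid X_t]=0$. It satisfies \eqref{Pol} because $\P[\eps_t\ne0]\le u=a^{-p}$. Moreover, $\beta(j)=0$ for $j\ge k$. Outside an event of probability at most $u$, the sequence $(Z_i)_{i>t}$ coincides with the one built from the marks after $t$ alone, which is independent of $(Z_i)_{i\le t}$. Hence $\beta(j)\le2u$ for all $j\ge1$. Since $k-1\le c_1B$, Assumption~\ref{ass:mix} holds as soon as
\begin{equation}\label{eq:burst}
2u\le(\delta/T)^{\varphi c_1^{\eta_1}}.
\end{equation}

\medskip\noindent\textbf{Step 4. The third term.}
Take $\pi_0=8\delta/T$. Then \eqref{eq:burst} holds if $\varphi c_1^{\eta_1}\le1/2$. With probability at least $(T/2)\pi_0(1-2T\pi_0)\ge2\delta$, the interval $[2-k,T]$ contains exactly one mark $r$, and $1\le r\le T-k+1$. In that case
\[
|\langle\bK_{r,1},\eps\rangle|\ge cak\ge cB^{1-1/p}(T/\delta)^{1/p}.
\]

\medskip\noindent\textbf{Step 5. The second term.}
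The ratio of the third term of \eqref{eq:level} to the second is $(h\delta)^{-1/p}L^{-(1-1/p)}$. It is at least $1$ if $\delta\le T^{-p}$, since $L\le T$. It is at least $c$ if $L\le2\ell$, since $(h\delta)^{-1}\ge e^{\xi_0\ell}$. We may therefore assume $\ell\le(p+1)\log T$ and $N\ge e^{L/2}$.

Take $\pi_0=L/(10n)\le T^{-\xi_0}$. Then \eqref{eq:burst} holds if $(p+1)\varphi c_1^{\eta_1}\le\xi_0/2$. Let $J=(1,1+c_Kn/2]$, and consider the following events:
\begin{itemize}
\item[(i)] there is no mark in $(1-k,1]$, so that $Z_1=(0,0)$;
\item[(ii)] there are at most $L/5$ marks in $(1,1+n]$;
\item[(iii)] $\eps_t=a$ for at least $c_Knu/32$ times $t\in J$.
\end{itemize}
The count in (iii) has mean at least $c_Knu/16$ and variance at most $2knu$. By Chebyshev's inequality, the three events hold together with probability at least $1-u-C/L$.

Condition on marks and signs satisfying (i)--(iii). Call $j$ good if $V_i^j=0$ for the marks $i\in J$ with $\varsigma_i=1$, and $V_i^j=1$ for all other marks in $(1,1+n]$. The coordinates are good independently, each with probability at least $2^{-L/5}$. Since $N\ge e^{L/2}$, a good coordinate exists with probability tending to $1$ as $T\to\infty$. For a good $j$, only positive errors at times $t\le1+c_Kn$ enter $\langle\bK_{1,j},\eps\rangle$, and all those counted in (iii) do. So, with probability greater than $1/2$,
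\[
\norm{\bK^\top\eps}_\infty\ge c\,anu\ge c\,n^{1/p}(BL)^{1-1/p}.
\]
This completes the proof.\qed

\section{Proofs of oracle inequalities}

\subsection{Proofs of Theorems~\ref{thm:slow} and~\ref{thm:converse}: slow rates}

We use the following variant of the usual basic inequality; compare \citet{DHL}.

\begin{lemma}\label{lem:basic}
(i) If $w\in\R^T$ satisfies $\norm{\Phi^\top(\eps-w)}_\infty\le T\lambda/2$, then
\[
R(\hat m,m^\star)\le\inf_\theta\{R(m_\theta,m^\star)+2\Omega_\lambda(\theta)\}+\norm w_2^2/T .
\]
(ii) Suppose that for each $S\subset\{1,\dots,d\}$ with $|S|\le2s$, a vector $w_S$ satisfies $|\langle\bK_{r,j},\eps-w_S\rangle|\le T\lambda/2$ for all $r\le T$ and $j\in S$. Then
\[
R(\hat m_s,m^\star)\le\inf_{\theta\in\Theta_s}\{3R(m_\theta,m^\star)+4\lambda\norm\theta_1\}+8\max_S\norm{w_S}_2^2/T .
\]
\end{lemma}

\begin{proof}
Let $M^\star=Y-\eps$, $\Delta=\hat\gamma-\gamma$, $x=\norm{\Phi\hat\gamma-M^\star}_2$ and $y=\norm{\Phi\gamma-M^\star}_2$. In case (i), the first-order optimality condition gives
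\begin{equation}\label{eq:basic}
x^2+\norm{\Phi\Delta}_2^2\le y^2+2\langle\eps,\Phi\Delta\rangle+T\lambda(\norm\gamma_1-\norm{\hat\gamma}_1).
\end{equation}
The claim follows from $2\langle\eps,\Phi\Delta\rangle\le T\lambda\norm\Delta_1+\norm w_2^2+\norm{\Phi\Delta}_2^2$ and the triangle inequality.

In case (ii), comparing objective values gives \eqref{eq:basic} without the term $\norm{\Phi\Delta}_2^2$. The vector $\Delta$ involves a set $S$ of at most $2s$ covariates. Hence
\[
x^2\le y^2+2T\lambda\norm\theta_1+2\norm{w_S}_2(x+y)\le\tfrac32y^2+\tfrac12x^2+2T\lambda\norm\theta_1+4\norm{w_S}_2^2 .\qedhere
\]
\end{proof}

Theorem~\ref{thm:slow} follows from Proposition~\ref{prop:upper} and Lemma~\ref{lem:basic}(i) with $w=0$.

For Theorem~\ref{thm:converse}, the right-hand side of \eqref{eq:slow} is zero when $m^\star=0$. So \eqref{eq:slow} forces $\Phi\hat\gamma=0$, and then $\hat\gamma=0$ by minimality. The optimality condition at zero reads $\norm{\Phi^\top\eps}_\infty\le T\lambda/2$. By Proposition~\ref{prop:lower}, it fails with probability greater than $\delta$.\qed

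\subsection{Proof of Theorem~\ref{thm:fast}: fast rates}

We construct a short vector $w$ for Lemma~\ref{lem:basic}. To remove the dependence of the centers on the data, we allow all centers $(u,v)\in[0,1]^2$ and put
\[
k_{u,v,j}(t)=K_1\Big(\frac{t/T-u}h\Big)K_2\Big(\frac{X_t^j-v}h\Big).
\]
For $I\subset\{1,\dots,T\}$, $e\in\R^I$, $S\subset\{1,\dots,d\}$ and $\Lambda\ge0$, define
\[
D_S(e;\Lambda)=\min\Big\{\norm w_2^2:\ w\in\R^I,\ \Big|\sum_{t\in I}k_{u,v,j}(t)(e_t-w_t)\Big|\le\Lambda\ \text{ for all }u,v\text{ and }j\in S\Big\},
\]
and $D(e;\Lambda)=\max_{|S|\le2s}D_S(e;\Lambda)$. The function $\sqrt{D_S}$ is the distance to a closed convex set that contains $0$ and depends only on $(X_t)_{t\in I}$. So it is convex and $1$-Lipschitz in $e$. It follows that $D$ is convex and $D(e;\Lambda)\le\norm e_2^2$. Concatenating minimizers shows that, for a partition $(I_i)$ of $I$,
\begin{equation}\label{eq:subadd}
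D\Big(e;\sum_i\Lambda_i\Big)\le\sum_iD(e_{I_i};\Lambda_i).
\end{equation}

Set $\zeta_s=D(\eps;T\lambda/2)/T$. The columns of $\Phi$ are averages of columns of $\bK$, so Lemma~\ref{lem:basic} gives both oracle inequalities. It remains to prove \eqref{eq:zeta}. We begin with random signs.

\begin{lemma}\label{lem:signs}
Fix the design, a set $I$, and numbers $|a_t|\le a$ for $t\in I$. Let $e_t=a_t\varsigma_t$ with independent uniform signs $\varsigma_t$. For every $\Lambda>0$,
\[
\E D(e;\Lambda)\le CH^4a^2\min\Big\{|I|,\ \frac{sa^2|I|}{\Lambda^2},\ \frac{sa\sqrt{|I|}}{h\Lambda}\Big\}+\frac{a^2|I|}{T^2}.
\]
\end{lemma}

\begin{proof}
Let $\rho=\Lambda/(C_1aH^{3/2})$ with $C_1$ large, and $\nu=\min\{|I|/\rho^2,\sqrt{|I|}/(h\rho)\}$. Since $D\le a^2|I|$, it suffices to show that $\E D\le Ca^2sH\nu+a^2|I|/T^2$. If $\rho<T^{-1/2}$, then $\nu\ge|I|$ and there is nothing to prove. So assume $\rho\ge T^{-1/2}$.

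\emph{Expansion.} Fix $j$. For $l\ge0$, let $u_l=2^{-l}h\lfloor2^lu/h\rfloor$, and define $v_l$ in the same way. Put
\[
F_0(t)=K_1\Big(\frac{t/T-u_0}h\Big),\qquad F_l(t)=K_1\Big(\frac{t/T-u_l}h\Big)-K_1\Big(\frac{t/T-u_{l-1}}h\Big)\quad(l\ge1).
\]
Define $G_l$ likewise from $K_2$, $X_t^j$ and $v$. Then $|F_l|,|G_l|\le C_K2^{-l}$ and
\[
k_{u,v,j}=\sum_{l,l'\ge0}F_lG_{l'} .
\]
We call $F_lG_{l'}\in\R^I$ a piece of level $m=l+l'$ in the cell $Q=(u_0,v_0)$. There are at most $4/h^2$ cells. As $(u,v)$ varies, each cell has at most $(m+1)2^m$ pieces of level $m$. They are supported on the set of $t\in I$ with
\[
(t/T,X_t^j)\in(u_0-h,u_0+2h)\times(v_0-h,v_0+2h).
\]
If $n_Q$ is the size of this set, then $\sum_Qn_Q\le9|I|$. A piece of level $m$ has Euclidean norm at most $2^{-m}y_Q\rho$, where $y_Q=C_K^2\sqrt{n_Q}/\rho\le CT$. Let $m_Q\le CH$ be the least $m\ge0$ with $2^m\ge y_Q$.

Let $V_j$ be the span, over all cells $Q$, of the pieces of level $m<m_Q$. By the Cauchy--Schwarz inequality,
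\[
\dim V_j\le CH\sum_Qy_Q\ind{y_Q>1}\le CH\min\Big\{\sum_Qy_Q^2,\ \frac2h\Big(\sum_Qy_Q^2\Big)^{1/2}\Big\}\le CH\nu .
\]

\emph{Projection.} Fix $S\subset\{1,\dots,d\}$, and let $\Pi$ be the orthogonal projector on $\sum_{j\in S}V_j$. For a piece $f$, we have $\langle f,e-\Pi e\rangle=\langle f-\Pi f,e\rangle$ and $\norm{f-\Pi f}_2\le\norm f_2$. Altogether, there are at most $4dT^2(m+1)2^m$ pieces of level $m$. By Hoeffding's inequality, with probability at least $1-T^{-2}$, all pieces of all levels satisfy
\[
|\langle f,e-\Pi e\rangle|\le Ca\,2^{-m}y_Q\rho\sqrt{H+m}.
\]
For $j\in S$, the left-hand side vanishes when $m<m_Q$. On this event, for all $u,v$ and $j\in S$,
\[
|\langle k_{u,v,j},e-\Pi e\rangle|\le Ca\rho\sum_{m\ge m_Q}(m+1)2^{m_Q-m}\sqrt{H+m}\le Ca\rho H^{3/2}\le\Lambda .
\]
The last step fixes $C_1$. Thus $D_S(e;\Lambda)\le\norm{\Pi e}_2^2$ with probability at least $1-T^{-2}$.

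\emph{Maximum over $S$.} If $C_K^2\sqrt{|I|}\le\rho$, all $V_j$ are $\{0\}$. Taking $S=\{1,\dots,d\}$ shows that $D=0$ with probability at least $1-T^{-2}$, and so $\E D\le a^2|I|/T^2$.

Otherwise $\nu\ge c$. For $|S|\le2s$, we have $\E\norm{\Pi e}_2^2\le a^2\operatorname{tr}\Pi\le Ca^2sH\nu$. By Markov's inequality, a median of $D_S$ is at most $Ca^2sH\nu$. The function $\sqrt{D_S}$ is convex and $a$-Lipschitz in the signs. Lemma~\ref{lem:talagrand} and a union bound over at most $(d+1)^{2s}$ sets give $\E D\le Ca^2(sH\nu+sH)\le Ca^2sH\nu$.
\end{proof}

\noindent\textbf{Step 1. Reduction to independent observations.}
Fix $q\in(2,p)$. Take $b=\lceil C(\log T)^{1/\eta_1}\rceil$ such that $(T\beta(b))^{1-2/q}\le1/T$. Partition $\{1,\dots,T\}$ into its residue classes $J$ modulo $b$. By \eqref{eq:subadd},
\[
T\zeta_s\le\sum_JD\big(\eps_J;T\lambda/(2b)\big).
\]
The term indexed by $J$ depends only on $(Z_t)_{t\in J}$, and it is at most $\sum_{t\in J}\eps_t^2$. By Lemma~\ref{lem:coupling}, maximal coupling and H\"older's inequality, its expectation exceeds its expectation under the product of the marginal laws by at most $C|J|/T$. These errors add up to at most $C$. From now on, we fix $J$ and assume that the $Z_t$, $t\in J$, are independent.

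\medskip\noindent\textbf{Step 2. Symmetrization.}
Given $(X_t)_{t\in J}$, the errors are now independent and centered. Let $\eps_J'$ be a conditionally independent copy and $e=\eps_J-\eps'_J$. By convexity and Jensen's inequality, replacing $\eps_J$ by $e$ can only increase $\E D$. Given the design and the magnitudes $|e_t|$, the signs of the $e_t$ are independent and uniform. Moreover, $\P[|e_t|>v]\le Cv^{-p}$.

\medskip\noindent\textbf{Step 3. Splitting by magnitude.}
Let $k_0=\lceil(\log_2T)/(p-2)\rceil$. Partition $J$ into
\[
I_0=\{|e_t|\le1\},\qquad I_k=\{2^{k-1}<|e_t|\le2^k\}\ \ (1\le k\le k_0),\qquad I_\infty=\{|e_t|>2^{k_0}\}.
\]
We apply \eqref{eq:subadd} with level $0$ on $I_\infty$ and level $\Lambda=T\lambda/(2b(k_0+1))$ on each other set. The set $I_\infty$ contributes at most $\E\norm{e_{I_\infty}}_2^2\le C|J|/T$.

For $k\le k_0$ and $a=2^k$, we have $\E|I_k|\le CTa^{-p}$. The bound of Lemma~\ref{lem:signs} is concave and increasing in $|I|$. With $x_1=s/(T\lambda)^2$ and $x_2=s/(hT^{3/2}\lambda)$, it follows that
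\[
\E D(e_{I_k};\Lambda)\le CH^4(bk_0)^2\,T\min\{a^{2-p},\ x_1a^{4-p},\ x_2a^{3-p/2}\}+Ca^{2-p}/T .
\]
A minimum is at most any weighted geometric mean of its terms. Since $a\ge1$, the minimum above is therefore bounded by each of
\[
x_1^{\alpha_1}a^{2-p+2\alpha_1}\le x_1^{\alpha_1},\qquad x_2^{\alpha_2}a^{2-p+\alpha_2(1+p/2)}\le x_2^{\alpha_2}.
\]
Summing over $k$ and over the at most $\min\{b,T\}$ nonempty classes gives
\[
\E\zeta_s\le CH^4(bk_0)^3\min\{x_1^{\alpha_1},x_2^{\alpha_2}\}+C/T .
\]
As $bk_0\le CH^{1+1/\eta_1}$, this is \eqref{eq:zeta}.\qed

\subsection{Proof of Corollary~\ref{cor:rates}}

The condition $\varrho\ge n^{-1/2}$ implies $\psi_s(\varrho)\ge1/T$. We choose $\lambda$ according to the term that attains the minimum in $\psi_s(\varrho)$.

For the first term, take $\delta=T^{-2}$ and $\lambda=C_\star\lambda_\delta\le CH^{1/\eta}\sqrt{h/T}$. Apply Lemma~\ref{lem:basic} with $w=0$ when $\norm{\Phi^\top\eps}_\infty\le T\lambda/2$, and with $w=\eps$ otherwise. By Proposition~\ref{prop:upper} and the Cauchy--Schwarz inequality, $\E\norm w_2^2/T\le C/T$.

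For the second and third terms, apply Theorem~\ref{thm:fast} with $p=6$ and, respectively,
\[
\lambda=\big(s/(\varrho T^2)\big)^{1/3},\qquad\lambda=\big(s/(\varrho h)\big)^{1/2}T^{-3/4}.
\]
For the last term, take $\lambda=1/\varrho$ and $w=\eps$ in Lemma~\ref{lem:basic}.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}: minimax lower bound}

Let $c_0\le1/4$ be a small constant, fixed at the end, and assume $n\ge1/c_0$. The constants in Steps 2--4 do not depend on $c_0$.

\medskip\noindent\textbf{Step 1. Parameters.}
Put $z=\varrho h\sqrt n\ge h$. Then
\[
n\psi_s(\varrho)=\min\{z,\ s^{1/3}z^{2/3},\ (sz)^{1/2}h^{-1/4},\ n\}.
\]
Let $P=\max\{1,\min\{n\psi_s(\varrho),c_0n\}\}$, and define the positive integers
\[
s'=\min\{s,\lfloor P\rfloor\},\qquad k=\min\{\lfloor1/(2h)\rfloor,\lfloor P/s'\rfloor\},\qquad M=\lfloor P/(s'k)\rfloor .
\]
They satisfy
\begin{equation}\label{eq:param}
P/2\le s'kM\le c_0n,\qquad s'k^{3/2}M^2\le2\max\{1,z\}.
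\end{equation}
The first part is immediate. For the second, if $z<1$ then $P=s'=k=M=1$. If $z\ge1$, then $P\le n\psi_s(\varrho)$ and there are three cases.
\begin{itemize}
\item If $s'=\lfloor P\rfloor$, then $k=M=1$ and $s'\le z$.
\item If $s'=s$ and $k=\lfloor P/s\rfloor$, then $M=1$ and $sk^{3/2}\le P^{3/2}s^{-1/2}\le z$.
\item If $s'=s$ and $k=\lfloor1/(2h)\rfloor\ge1/(4h)$, then $sk^{3/2}M^2\le P^2/(s\sqrt k)\le2z$.
\end{itemize}
In particular, $M\ge2$ forces $P\ge s/(2h)$. Hence $M=1$ when $\psi_s(\varrho)<s/(2Th^2)$.

Let $\mathcal A$ consist of $\lceil\min\{1,z\}M/(2h)\rceil$ points of the grid $n+(n/M)\mathbb Z$ lying in $[n,T-n]$. This is possible since $h\le1/4$. Then
\begin{equation}\label{eq:dim}
D_0:=|\mathcal A|\,s'k\asymp\min\{1,z\}\,s'kM/h,\qquad D_0/T\ge c\,c_0\,\psi_s(\varrho).
\end{equation}

\medskip\noindent\textbf{Step 2. The kernel.}
For $a,a'\in\mathcal A$, let $\Gamma_{a,a'}=\sum_tK_1((t-a)/n)K_1((t-a')/n)$. We need
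\begin{equation}\label{eq:gram}
|K_1|\le C/M,\qquad\Gamma_{a,a}\asymp n/M^2,\qquad\sum_{a'}\Gamma_{a,a'}^2\le Cn^2/M^4 .
\end{equation}
If $M=1$, any nonzero kernel satisfying Assumption~\ref{ass:kernel} has these properties for large $n$. In general, take
\[
K_1(v)=M^{-1}(1-|v|)_+\cos(Mv^2),
\]
which is even and $2$-Lipschitz. Comparing the sum with an integral gives
\[
M^2\Gamma_{a,a}=n\int_{-1}^1(1-|v|)^2\cos^2(Mv^2)\,dv+O(M).
\]
The integral is positive for each $M$ and tends to $1/3$ as $M\to\infty$. Since $M\le c_0n$, this proves the second property for small $c_0$.

Now let $a'-a=in/M$ with $0<|i|<2M$; the other off-diagonal entries vanish. With $x=(t-a)/n$ and $y=(t-a')/n$,
\[
2\cos(Mx^2)\cos(My^2)=\cos(M(x^2-y^2))+\cos(M(x^2+y^2)).
\]
The first phase is linear in $t$ with slope $2i/n\in[-1,1]$, so the partial sums of the first cosine are at most $Cn/|i|$. The second phase has second derivative $4M/n^2$. By Lemma~\ref{lem:vdc}, the sums of the second cosine over intervals of length at most $2n$ are at most $C(\sqrt M+n/\sqrt M)\le Cn/\sqrt M$. The weight $(1-|x|)_+(1-|y|)_+$ has total variation at most $4$. Summation by parts yields
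\[
|\Gamma_{a,a'}|\le CnM^{-2}\big(|i|^{-1}+M^{-1/2}\big),
\]
and the third property follows.

\medskip\noindent\textbf{Step 3. The Bayes risk.}
Let all $X_t^j$ be independent and uniform on $\{h,2h,\dots,2kh\}$. For $i\le k$, put
\[
\chi_i(x)=\frac{K_2(x/h-2i)-K_2(x/h-2i+1)}{K_2(0)} .
\]
On the support of the design, $\chi_i(x)=\ind{x=2ih}-\ind{x=(2i-1)h}$. For $\omega\in\R^{D_0}$, consider the function
\[
m^\star_\omega(u,x)=\sum_{a\in\mathcal A}\sum_{i\le k}\sum_{j\le s'}\omega_{a,i,j}\,K_1\Big(\frac{Tu-a}n\Big)\chi_i(x^j),
\]
which does not depend on the data. Its values at the sample points form a vector $\Psi\omega$, where $\Psi$ has independent rows $\Psi_t$. Let $G=\Psi^\top\Psi$ and $\nu=n/(kM^2)$.

For each $t$, the variables $\chi_i(X_t^j)$ are orthogonal with second moment $1/k$. So $\E G=k^{-1}\Gamma\otimes\mathrm{Id}$, and \eqref{eq:gram} gives $\operatorname{tr}\E G\asymp D_0\nu$ and $\norm{\E G}_F^2\le CD_0\nu^2$. Also $\norm{\Psi_t}_2^2\le Cs'/M\le C\nu$, by \eqref{eq:param} and \eqref{eq:gram}. Hence
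\[
\E\operatorname{tr}G^2\le\norm{\E G}_F^2+\sum_t\E\norm{\Psi_t}_2^4\le CD_0\nu^2 .
\]
Give $\omega$ the prior of Lemma~\ref{lem:vantrees} with $a_0=c_1\nu^{-1/2}$, independently of the design. By \eqref{eq:param} and \eqref{eq:dim}, $D_0\nu^{-1/2}\le Cz/(h\sqrt n)=C\varrho$. We fix $c_1\le1$ such that
\begin{equation}\label{eq:l1}
2D_0a_0/|K_2(0)|\le\varrho .
\end{equation}
Apply Lemma~\ref{lem:vantrees} conditionally on the design. For $\mu\ge0$ and $y\ge\pi^2/a_0^2$, we have $\mu/(\mu+\pi^2/a_0^2)\ge\mu/y-\mu^2/y^2$. Taking $y=C_2\nu$ with $C_2$ large, and averaging over the prior as well, we obtain for every estimator
\begin{equation}\label{eq:bayes}
T\,\E R(\tilde m,m^\star_\omega)\ge\frac{\E\operatorname{tr}G}{C_2\nu}-\frac{\E\operatorname{tr}G^2}{C_2^2\nu^2}\ge c_2D_0 .
\end{equation}

\medskip\noindent\textbf{Step 4. Approximation by the dictionary.}
Each column of $\Psi$ is the difference of two vectors of the form $f(t)=K_1((t-a)/n)\ind{X_t^j=v}$. Extend the i.i.d.\ design beyond time $T$. Let $r\ge a$ be the first integer with $X_r^j=v$, and put $g=r-a$. If $g\le n$, then $r\le T$ and we replace $f$ by $\bK_{r,j}/K_2(0)$. Otherwise we replace $f$ by $0$. In both cases, the error at time $t$ is at most
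\[
C(g/n)\,\ind{X_t^j=v}\,\ind{a-n<t<a+2n}.
\]
Setting $X_t^j=v$ can only decrease $g$, so $\E[g^2\ind{X_t^j=v}]\le\E[g^2]/(2k)\le Ck$. The expected squared norm of the error is therefore at most $Ck/n$.

These replacements turn $\Psi\omega$ into a vector $\bK\theta$, and $\theta\in\Theta_s(\varrho)$ by \eqref{eq:l1}. The coordinates of $\omega$ are independent, centered and independent of the design. Consequently,
\[
T\,\E\inf_{\theta\in\Theta_s(\varrho)}R(m_\theta,m^\star_\omega)\le CD_0a_0^2k/n\le CD_0(kM/n)^2\le Cc_0^2D_0 .
\]
Choose $c_0$ so that the right-hand side is at most $c_2D_0/6$. By \eqref{eq:bayes}, the prior average of the difference in the theorem is then at least $c_2D_0/(2T)$. Together with \eqref{eq:dim}, this proves the theorem.\qed

\section{Useful lemmas}

\begin{lemma}[\citealp{Yu}]\label{lem:coupling}
Let $I_1,\dots,I_m$ be sets of times with $\min I_{i+1}-\max I_i\ge b$. The joint law of $(Z_{I_1},\dots,Z_{I_m})$ is within $(m-1)\beta(b)$, in total variation, of the product of its $m$ marginals.
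\end{lemma}

\begin{lemma}[Davydov's inequality, see \citealp{Rio}]\label{lem:cov}
If $U$ is a function of $Z_t$, $V$ is a function of $Z_{t+k}$, and $q>2$, then $|\operatorname{Cov}(U,V)|\le12\,\beta(k)^{1-2/q}(\E|U|^q\,\E|V|^q)^{1/q}$.
\end{lemma}

\begin{lemma}[\citealp{MPR}, Theorem 1]\label{lem:MPR}
Let $(U_i)$ be a centered real sequence, not necessarily stationary, satisfying Assumption~\ref{ass:mix} and $\P[|U_i|>v]\le\exp(1-v^{\eta_2})$, with $\eta<1$. For $m\ge4$ and $x>1$,
\[
\P\Big[\max_{j\le m}\Big|\sum_{i\le j}U_i\Big|\ge x\Big]\le m\exp(-x^\eta/C)+2\exp\big(-x^2/(Cm)\big).
\]
\end{lemma}

The cited theorem applies because strong mixing coefficients are at most $\min\{1/4,\beta(k)\}\le\exp(-ck^{\eta_1})$. Its variance parameter is bounded by Lemma~\ref{lem:cov}, and its third term is at most $\exp(-x^2/(Cm))$.

\begin{lemma}[\citealp{Talagrand}]\label{lem:talagrand}
Let $f$ be convex and $1$-Lipschitz on Euclidean space, and let $\varsigma$ be a vector of independent uniform signs. If $\mu$ is a median of $f(\varsigma)$, then $\P[f(\varsigma)>\mu+x]\le4e^{-x^2/16}$ for all $x>0$.
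\end{lemma}

\begin{lemma}[Multivariate van Trees inequality, see \citealp{GL}]\label{lem:vantrees}
Let $Y\sim\mathcal N(\Psi\omega,\mathrm{Id})$ given $\omega$, where $\Psi$ is fixed, and let $G=\Psi^\top\Psi$. Let the coordinates of $\omega$ be independent with density $a_0^{-1}\cos^2(\pi x/(2a_0))$ on $[-a_0,a_0]$, whose Fisher information is $\pi^2/a_0^2$. Then every estimator $\hat f(Y)$ satisfies
\[
\E\norm{\hat f-\Psi\omega}_2^2\ge\operatorname{tr}\big(G(G+\pi^2a_0^{-2}\mathrm{Id})^{-1}\big).
\]
\end{lemma}

\begin{lemma}[van der Corput, see \citealp{GK}, Theorem 2.2]\label{lem:vdc}
Let $f$ be a real quadratic polynomial with $f''=\mu\in(0,1]$, and let $I$ be an interval of length at most $m$. Then $|\sum_{t\in I\cap\mathbb Z}\cos f(t)|\le C(m\sqrt\mu+1/\sqrt\mu)$ for an absolute constant $C$.
\end{lemma}

\end{document}
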